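# A sharp threshold for network-induced cooperation among aspiration-driven players

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents in a prisoner's dilemma compare their own payoff with a common aspiration, weak selection leaves defectors in the majority on every network. We treat the opposite limit of nearly rational agents, with asynchronous updates, averaged payoffs, and a fixed aspiration $m$ between the punishment and the reward. We obtain an explicit threshold, which for a donation game with benefit $b$ and cost $c$ reads $b=2c+m$. If $b>2c+m$, there are networks of arbitrarily large minimum degree whose stationary cooperation fraction is arbitrarily close to one at all sufficiently low temperatures. If $b<2c+m$, the zero-temperature limit of this fraction exceeds one half by at most an amount exponentially small in the minimum degree, on every network. The cooperative networks are specially designed, and they work by feedback rather than by self-sustaining clusters. At any fixed positive temperature, cooperation is asymptotically at most one half as the minimum degree grows.

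## I. Introduction

Can the pattern of contacts alone make a selfish population cooperate? Does the answer depend on what its members know about one another?

For agents who imitate successful neighbors, much is known. Clusters of cooperators survive on lattices [2], and explicit conditions identify the networks that favor cooperation under weak selection [3,4]. Networks that spread cooperation under strong selection have also been constructed [5].

Experiments in which people were insensitive to the network [6] drew attention to rules that ignore the payoffs of others, and simulations have associated such rules with the absence of network reciprocity [7]. The main example is aspiration dynamics, in which an agent tends to switch when her payoff falls short of a reference value. Under weak selection, the favored strategy is the same on regular graphs as in a well-mixed population [8]. Zhou *et al.* extended this to all weighted networks [9]. In particular, no network favors cooperation in the prisoner's dilemma in that regime.

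Stronger selection has been studied by mean-field theory, pair approximation and simulation [10,11]. Our starting point is the work of Aguilar-Janita, Khalil, Leyva and Sendiña-Nadal [1], who found that topology does matter for rational agents. In their simulations, high cooperation grows from a mostly defecting population at moderate aspirations, provided that updates are synchronous. Asynchronous updates lead at best to approximate coexistence.

Other routes to a cooperative majority change the setting. They use two players with evolving aspirations [12], higher aspirations for defectors than for cooperators [9], or a public goods game with heterogeneous contributions [13]. To our knowledge, it has remained open whether a network alone can produce a stationary cooperative majority among identical agents who update one at a time.

Here we show that it can produce almost full cooperation. For networks of large minimum degree we determine when this is possible, apart from one borderline value of the aspiration. The network we construct tests the strategies of its members, protects the cooperators, and makes the defectors choose again. It is a Maxwell demon built from the players themselves. The idea of combining repeated tests with refreshed auxiliary bits is borrowed from algorithmic cooling [14].

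Section II defines the model. Section III states and proves the threshold theorem. Section IV treats a fixed level of irrationality, and Sec. V expresses the results in the original game parameters. Section VI concludes.

## II. Model

Let $G$ be a finite, connected, simple graph with $N$ nodes, degrees $k_v$ and minimum degree $k$. We write $c_v=1$ if node $v$ cooperates and $c_v=0$ if it defects. Let $\rho_v$ be the fraction of its neighbors that cooperate. The payoffs satisfy $T>R>P>S$, and the average payoffs of the two strategies are
$$\pi_C(\rho)=S+(R-S)\rho,\qquad \pi_D(\rho)=P+(T-P)\rho .$$

All agents have the same aspiration $m$. We assume throughout that
$$P<m<R.$$
Below this interval no defector is ever dissatisfied, and above it no cooperator is ever satisfied.

An agent with strategy $X\in\{C,D\}$ switches at rate
$$f_X(\rho_v)=\frac{1}{1+e^{s_X(\rho_v)/\theta}},$$
where $\theta>0$ is the effective temperature. This process has the same stationary law as the chain that updates one random agent per step. We allow two choices of the satisfaction $s_X$. One is the usual $\pi_X-m$. The other is the normalized version of Ref. [1], in which $\pi_X-m$ is divided by its largest absolute value on $[0,1]$.

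### A. Rescaled parameters

The two payoffs meet the aspiration at
$$\alpha=\frac{m-S}{R-S},\qquad \beta=\frac{m-P}{T-P},\qquad 0<\beta<\alpha<1 .$$
The normalized satisfactions are $s_C=(\rho-\alpha)/\max(\alpha,1-\alpha)$ and $s_D=(\rho-\beta)/\max(\beta,1-\beta)$. Evaluating at $\rho=0,\alpha,1$ shows that, for both choices,
$$s_D\ge s_C\ \text{ on }[0,1],\qquad s_D>s_C\ \text{ on }[\alpha,1). \tag{1}$$
Equality at $\rho=1$ occurs only for the normalized choice with $\alpha\le 1/2$.

### B. Theoretical description

Give each node two independent Poisson clocks of rate one, called *up* and *down*. An up ring converts a defector with probability $f_D$, and a down ring converts a cooperator with probability $f_C$.

For rational agents, $\theta=0$, we use the limits of these probabilities. A node is then

- *restless* if $\rho_v<\beta$: both clocks act;
- *draining* if $\beta<\rho_v<\alpha$: only the down clock acts;
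- *frozen* if $\rho_v>\alpha$: neither acts.

When the payoff equals $m$, a ring acts with probability $1/2$. Reference [1] uses probability zero in that case, and our bounds at $\theta=0$ hold for either convention.

A node that is restless for a time $t$ cooperates at the end with probability $\frac12+(c_v(0)-\frac12)e^{-2t}$. A draining node does so with probability at most $e^{-t}$. We often combine these facts with Hoeffding's inequality [15]: a sum of at most $n$ independent $[0,1]$-valued variables exceeds its mean by $\delta n$ with probability at most $e^{-2\delta^2n}$, and likewise for downward deviations.

Call a set of nodes *sparse* if each nonempty subset $A$ of it contains a node with at most a fraction $\beta$ of its neighbors in $A$. Let $\Omega$ be the set of states whose cooperators form a sparse set.

**Lemma 1.** *At $\theta=0$, the set $\Omega$ is invariant and carries a unique stationary law $\mu_0$.*

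*Proof.* Removing a node preserves sparseness. A node that becomes a cooperator has $\rho_v\le\beta$, so it is the required node for every subset containing it. A nonempty sparse set of cooperators has a member with $\rho_v\le\beta<\alpha$, which can defect. Hence full defection is reachable from every state of $\Omega$. ∎

Thus $\mu_0$ describes rational agents who all start as defectors. For $\theta>0$ let $\mu_\theta$ be the unique stationary law. The cooperation fraction is
$$p(G,\theta)=\frac1N\sum_v\mu_\theta(c_v=1),\qquad\theta\ge0 .$$

## III. Rational agents

**Theorem 1.** *Let $T>R>m>P>S$.*

*(a) Suppose $2\alpha<1+\beta$. For every $\varepsilon>0$ and $k_0$, there are a network $G$ of minimum degree at least $k_0$ and a temperature $\theta_0>0$ such that*
$$p(G,\theta)>1-\varepsilon\qquad\text{for all }0\le\theta<\theta_0 .$$

*(b) Suppose $2\alpha>1+\beta$. There is $K=K(\alpha,\beta)$ such that every network of minimum degree $k\ge3$ satisfies*
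$$\lim_{\theta\to0}p(G,\theta)=p(G,0)\le\frac12+K e^{-(2\alpha-1-\beta)^2k/18}.$$

The threshold has a simple origin. When an agent starts cooperating, at most a fraction $\beta$ of her neighbors cooperate. If the others then choose at random, the fraction rises to at most about $(1+\beta)/2$. The theorem says that the outcome depends on whether this is enough to satisfy her.

Section III A identifies the limit $\theta\to0$. Section III B proves (b), and Secs. III C–E prove (a).

### A. Loss of self-sustaining clusters

Call a nonempty set $H$ *self-sustaining* if each of its nodes has more than a fraction $\alpha$ of its neighbors in $H$. This is a strict version of the cohesive sets of Morris [16]. Rational cooperators occupying such a set never switch. Nevertheless, these clusters have no weight in the limit of small noise.

**Lemma 2.** *If $k\ge3$, then $\mu_\theta\to\mu_0$ as $\theta\to0$.*

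*Proof.* Identify a state with its set of cooperators. Every limit point of $\mu_\theta$ is stationary for the rational dynamics, so it is a mixture of the stationary laws of the closed classes. Each closed class contains a state in which no cooperator can switch, and such a state is empty or self-sustaining. The class of the empty state has law $\mu_0$. It therefore suffices to show that $\mu_\theta(H)\to0$ for every self-sustaining $H$.

Let $\rho_*>\alpha$ be the smallest value of $\rho_v$ over $v\in H$ in the state $H$. Balance the probability fluxes into and out of the event that all nodes of $H$ cooperate. Since $f_D$ is decreasing,
$$\mu_\theta(H)\,f_C(\rho_*)\le f_D(\rho_*)\,\mu_\theta(\text{exactly one node of }H\text{ defects}). \tag{2}$$
By (1), $f_D(\rho_*)/f_C(\rho_*)\to0$, except possibly when $\rho_*=1$ and $\alpha\le1/2$.

In the exceptional case, $H$ is the whole network by connectedness. Since $k\ge3$, each state with one defector is self-sustaining, and its probability tends to zero by the case already treated. Now (2) and $f_D\le f_C$ finish the proof. ∎

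### B. High aspirations: the coexistence bound

Assume $2\alpha>1+\beta$. Put
$$\delta=\frac{2\alpha-1-\beta}{6},\qquad \xi=e^{-2\delta^2k},$$
and fix $\tau$ with $e^{-2\tau}\le\delta$. We work at $\theta=0$.

A *life* of node $v$ is a maximal interval of cooperation. It is *protected* whenever $\rho_v\ge\alpha$, and it is *overdue* once it has survived a down ring.

Consider an initial state with $c_v=1$ and $\rho_v\le\beta$, and regard the current life $\lambda_0$ of $v$ as born at time zero. Let $\Lambda(t)$ be the maximum, over all such nodes and states, of the expected time in $[0,t]$ during which $\lambda_0$ is alive and protected. This function is continuous and $\Lambda(0)=0$. We will show that it remains of order $\xi$ for all $t$.

*Chains of lives.* Fix $t$ and an initial state as above. A *chain of order $i$* is a sequence of lives $\lambda_0,\dots,\lambda_i$ of the nodes of a walk $v_0,\dots,v_i$, each born while all its predecessors are alive. Its weight is $\prod_{h<i}k_{v_h}^{-1}$. It is alive while all its members are. Counting only what happens in $[0,t]$, define

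- $A_i$, the expected total weight of the chains of order $i$;
- $U_i$, the expected weighted time for which they are alive;
- $\Lambda_i$, the expected weighted time for which they are alive with their last member protected.

We claim that
$$\Lambda_i\le A_i\Lambda(t),\qquad A_{i+1}\le U_i, \tag{3}$$
$$(i+1)U_i\le A_i+\sum_{h=0}^{i}\Lambda_h, \tag{4}$$
$$\Lambda_i\le\xi(\tau A_i+U_i)+\delta^{-1}\Lambda_{i+1}. \tag{5}$$

The first part of (3) is the strong Markov property at the birth of the last member. The second holds because lives are born at each neighbor at rate at most one.

For (4), the members of a living chain belong to distinct nodes. The chain therefore dies at rate at least $i+1$ minus the number of its protected members. The expected weight that dies is at most $A_i$. Each node has at most one current life, so the living extensions of a chain to any given order have total weight at most that of the chain. Hence protection of member $h$ contributes at most $\Lambda_h$, which gives (4).

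For (5), take a chain whose last life is born at node $v$ at time $s$. Let $D$ be the set of neighbors of $v$ that defect at time $s$, so $|D|\ge(1-\beta)k_v$. At a time $u>s$, call $w\in D$ *fresh* if it has a ring in $(s,u]$ and the latest one is an up ring.

Given the history up to $u'=\max(s,u-\tau)$, these events are independent and have probability at most $\frac12+\delta$. So at most $|D|/2+2\delta k_v$ nodes are fresh, except with conditional probability $\xi$. A chain alive at $u$ was alive at $u'$. Integrating over $u$, the exceptional event contributes at most $\xi(\tau A_i+U_i)$ to $\Lambda_i$.

Outside that event, suppose the chain is alive and $\rho_v\ge\alpha$ at time $u$. The number of nodes of $D$ that cooperate but are not fresh is at least
$$\alpha k_v-(k_v-|D|)-\tfrac12|D|-2\delta k_v\ \ge\ \delta k_v .$$
Each of them is in an overdue life born after $s$. The chain thus has living extensions, with overdue last member, of total weight at least $\delta$ times its own.

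Every such moment of an extension lies between a down ring survived by its last member and the next down ring of that node. Survived rings occur at rate at most one, and only during the time counted by $\Lambda_{i+1}$. The wait for the next down ring has mean one. The expected weighted overdue time is therefore at most $\Lambda_{i+1}$, and (5) follows.

*Closing the inequalities.* Write $\Lambda=\Lambda(t)$ and suppose $\Lambda\le1/4$. Since $A_0=1$, Eqs. (3) and (4) give by induction
$$A_{i+1}\le U_i\le\frac1{(i+1)!}+4\Lambda\le2 .$$
Indeed $U_0\le1+\Lambda$, and for $i\geq1$ we have $U_i\le A_i/(i+1)+2\Lambda$.

Choose $j$ with $\delta^{-j}/j!\le1/4$. Apply (5) $j$ times, use (3), and maximize over the initial condition. This yields
$$\Lambda\le K_1\xi+\Big(\frac14+4\delta^{-j}\Lambda\Big)\Lambda,\qquad K_1=2(\tau+1)\sum_{i<j}\delta^{-i}.$$
Thus $\Lambda(t)\le\delta^j/16$ implies $\Lambda(t)\le2K_1\xi$. If $k$ is large enough that $2K_1\xi<\delta^j/16$, continuity gives $\Lambda(t)\le2K_1\xi$ for all $t$.

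Now start from full defection and average over time. Lives are born at $v$ at rate at most one, so
$$\mu_0(c_v=1,\ \rho_v\ge\alpha)\le2K_1\xi .$$
Equality of the two switching fluxes at $v$ gives
$$\mu_0(c_v=1,\ \rho_v<\alpha)\le\mu_0(c_v=0). \tag{6}$$
Adding these inequalities, $\mu_0(c_v=1)\le\frac12+K_1\xi$. Enlarging the constant covers the remaining values of $k$. With Lemma 2, this proves Theorem 1(b). ∎

### C. Moderate aspirations: a module that produces cooperators

For the rest of Sec. III, let $\theta=0$ and $2\alpha<1+\beta$, and put
$$\eta=\tfrac1{10}\min\{\beta,\ \alpha-\beta,\ 1+\beta-2\alpha\}.$$
We first build a module that makes almost all its nodes cooperate when it is operated from outside. We then remove the need for an operator.

For a large integer $n$, the module consists of

- $\ell=n^7$ *workers*, divided into $n^4$ groups of size $n^3$;
- for each group, $J=\lfloor(1-\alpha-2\eta)n^2\rfloor$ *relays*, joined to all workers of the group;
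- $J$ *banks* of $\lfloor(1-\beta-\eta)n^4\rfloor$ *sensors*, where every sensor of bank $j$ is joined to the $j$th relay of every group;
- $n$ *probes*, joined to all workers and all sensors.

The probes will read a worker, the sensors will pass the result to its relays, and the relays will protect the worker if it cooperates. The operator sets the strategies of outside nodes called *holders* and *switches*, which are attached as follows.

*Workers.* A worker has $\lfloor(\alpha+\eta)n^2\rfloor$ holders. It also has $\eta n^2+O(n)$ further outside neighbors, whose strategies may follow any prescribed course. Its degree is $n^2+O(n)$.

The worker is *held* if all its holders cooperate, and it is then frozen. It *listens* if $\lfloor(\beta-2\eta)n^2\rfloor$ of them cooperate. A listening worker is restless if all its relays defect, since $\rho\le\beta-\eta+o(1)$. It is frozen if they all cooperate, since $\rho\ge1+\beta-\alpha-4\eta-o(1)>\alpha$.

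*Relays.* A relay has $\lfloor(\beta+\eta)n^4\rfloor$ switches, so its degree is $n^4+O(n^3)$. It is *closed* if all its switches cooperate, and *open* if $\lfloor(\beta-\eta)n^4\rfloor$ of them do. A closed relay cannot become a cooperator.

Call a bank *empty* if it has no cooperators, and *full* if at least a fraction $\frac12-2\eta$ of it cooperates. With an empty bank, a closed relay is draining and an open relay is restless. With a full bank, either is frozen, because
$$\beta-\eta+(1-\beta-\eta)\big(\tfrac12-2\eta\big)\ge\frac{1+\beta}{2}-\frac{7\eta}{2}>\alpha .$$

*Sensors and probes.* These nodes are *programmable*. This means that a node $v$ with $d$ other neighbors receives at least $(d+1)/\eta$ switches, their number being chosen so that $\alpha k_v$ is not an integer. If no switch cooperates, $v$ is restless.

For $0\le h\le d+1$, we put $v$ under *test $h$* by making exactly $\lceil\alpha k_v\rceil-h$ of its switches cooperate. It is then frozen when at least $h$ of its other neighbors cooperate. Otherwise $\alpha-\eta\le\rho_v<\alpha$, and it is draining. In particular, test $0$ always freezes it and test $d+1$ always drains it.

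**Lemma 3.** *There is a fixed finite sequence of settings of the holders and switches, each kept for a time $n$, after which all workers cooperate with probability $1-o(1)$ as $n\to\infty$. This is uniform in the initial state and in the course of the further outside neighbors.*

*Proof.* Call each period of length $n$ a phase. Unless stated otherwise, workers are held, relays are closed, and sensors and probes are frozen. There will be polynomially many phases, so we may disregard failures whose probability is exponentially small in $n$.

*Copying the probes to the relays.* Suppose that all sensors and relays defect and that $q$ probes cooperate, where $q$ is unknown to the operator. Select a group. For each $h=n+1,n,\dots,2$ in turn, repeat the following cycle $n$ times:

1. open the relays of the group for one phase;
2. make the sensors restless for one phase;
3. put the sensors under test $h$ for one phase.

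Then wait one more phase. We claim that the selected relays now all defect if $q=0$, and all cooperate if $q\ge1$.

The relays of the other groups remain defectors. So a sensor sees, apart from its switches, $q+c_y$ cooperators, where $y$ is the selected relay of its bank. If $q=0$, the last test empties the banks and the final phase drains the relays.

Let $q\ge1$. Call $y$ *set* if it cooperates and at least a fraction $\frac12-\eta$ of its bank cooperates. A set relay is still set after a cycle with $h\le q+1$. Indeed, the relay and its bank are frozen in phases 1 and 3. In phase 2 the expected cooperating fraction of the bank stays at least $\frac12-\eta$ and ends at $\frac12+o(1)$. By Hoeffding's inequality, the bank is full at every down ring of $y$ and ends above $\frac12-\eta$.

Next take $h=q+1$ and any state. Suppose $y$ cooperates at the start of phase 2. With probability $\eta$ it has no down ring for a time $\ln(1/\eta)$. After that time the expected fraction in its bank exceeds $\frac12-\eta$, and the preceding argument shows that $y$ becomes set.

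Suppose instead that $y$ defects at the start of phase 2. It then defects throughout phases 2 and 3, and its bank is emptied. In the next phase 1 it is restless, so it cooperates at the end with probability at least $1/3$.

Two cycles therefore set $y$ with probability at least $\eta/10$, and $n$ cycles fail with exponentially small probability. This proves the claim.

*Converting one worker.* Select a worker $x$. For each $h=\ell,\ell-1,\dots,1$ in turn, repeat the following round $n$ times:

1. drain the sensors for two phases, after which all sensors and relays defect;
2. make the probes restless for one phase, after which at least one cooperates;
3. put the probes under test $h$ for one phase;
4. copy the probes to the relays of $x$;
5. let $x$ listen for one phase.

The other workers are frozen. Let $q'$ of them cooperate. If $q'+c_x\ge h$, the probes keep their strategies, the relays end up cooperating, and $x$ does not switch. Otherwise the probes are drained, the relays defect, and $x$ is restless in step 5.

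Hence each round with $h=q'+1$ converts a defecting $x$ with probability at least $1/3$. Each round with $h\le q'+1$ preserves a cooperating $x$. So $x$ cooperates at the end. Treating the workers one after another proves the lemma. ∎

### D. The network

We let many copies of the module share a small set of controlling nodes. These nodes will run the schedule by chance, and a lock will preserve the outcome only when it is good.

Fix $0<\varepsilon\le\eta$ and put $\zeta=\varepsilon/12$. Let $r=\lceil3/(\eta\zeta)\rceil$ if $\beta\le1/2$, and $r=1$ otherwise. Fix $n$ large, in particular so that the schedule of Lemma 3 fails with probability at most $\zeta/4$. Take $M$ copies of the module, with $M$ a multiple of $r$. From now on, asymptotic notation refers to $M\to\infty$.

The $M$ copies of one worker form a *class*. We add the following nodes.

*Reservoir.* This is a set $W$ of $\lceil M(1-\beta+\eta)/(\beta-\eta)\rceil$ nodes. Its cooperating fraction is denoted by $x_W$.

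*Frame.* An *anchor* is a node joined to all of $W$, to all of one class, and to $O(1)$ further nodes. The class makes up a fraction $\beta-\eta+o(1)$ of its neighbors.

If $\beta\le1/2$, each class has $\lfloor(\alpha+\eta)n^2\rfloor$ anchors, which serve as the holders of its workers. The frame is the set of anchors.

If $\beta>1/2$, split each class into $O(\sqrt M)$ bundles of size at most $\sqrt M$, and let the workers of a bundle share their holders. Fix $\sigma>1$, depending only on $\beta$, with $\sigma^2/(1+\sigma^2)<\beta$. The frame consists of layers $L_0,\dots,L_{j+1}$, with consecutive layers completely joined:

- $L_0$ consists of $n$ anchors attached to one class;
- $|L_i|=\lceil n\sigma^i\rceil$ for $1\le i\le j$, where $j$ is the first index at which this size reaches $M^{2/3}$;
- $L_{j+1}$ is the set of all holders.

In both cases the frame has the following two properties.

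**(F1)** *If $x_W\le\eta/2$, the frame can be brought to any configuration by $O(M^{2/3})$ allowed switches of its own nodes.*

The anchors are restless in this situation. In the layered case, each $L_i$ with $i\ge1$ is restless when $L_{i-1}$ defects entirely. So we can clear the layers in increasing order and assign their strategies in decreasing order.

**(F2)** *If the whole frame cooperates, $x_W\ge\frac12-\eta$, and at least a fraction $1-\eta$ of every class cooperates, then the frame is frozen.*

Indeed, anchors have $\rho\ge(1+\beta)/2-3\eta/2-o(1)>\alpha$, and the other frame nodes have $\rho=1-o(1)$.

*Monitors and ballast.* Split each class into $r$ *batches* of size $M/r$. Each batch has $\lfloor\eta n^2\rfloor$ *monitors*. A monitor is joined to its batch, to all of $W$, and to all of a set $Z$ of programmable *ballast* nodes, whose cooperating fraction is $x_Z$.

Let $w_B,w_W,w_Z$ be the limiting fractions of a monitor's neighbors in these three sets. Choose $|Z|$ proportional to $M$, up to rounding, so that
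$$(1-\zeta)w_B+\tfrac12w_W=\beta . \tag{7}$$
This is possible because the left side exceeds $\beta$ when $Z$ is empty. For $\beta\le1/2$ it then exceeds $1/2$. For $\beta>1/2$ it is then at least $(1+\beta)/2-\eta/2-\zeta$. Put
$$\gamma=\zeta w_B/8 .$$

Let $N_a$ and $N_m$ be the numbers of anchors and monitors. Our choices of $r$ and $n$ ensure that
$$N_a+1\le\zeta N_m,\qquad\text{and}\qquad w_B\le\eta\ \text{ if }\beta\le\tfrac12 . \tag{8}$$

*Switches and base.* Give each reservoir node $N_s$ switches, where $N_s$ is the largest integer such that
$$N_s+N_a<\beta(N_s+N_a+N_m).$$
Write $k_W=N_s+N_a+N_m$ for its degree. The reservoir is restless whenever all monitors defect. Maximality of $N_s$ gives
$$N_s+N_a+1>\beta k_W,\qquad N_m\le(1-\beta)(k_W+1). \tag{9}$$

Split $W$, $Z$, and the set of copies of each relay, sensor and probe into $O(\sqrt M)$ bundles of size at most $\sqrt M$. The nodes of a bundle share their switches. Finally, join every switch to every node of a *base* of $\lceil M^{2/3}\rceil$ nodes. When the base defects entirely, all switches are restless.

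This defines a connected simple graph. For large $M$ its minimum degree is at least $n$. It has $n^7M$ workers and at most $3n^6M$ other module nodes. The ratio $(|W|+|Z|)/M$ is bounded independently of $n$. The frame, monitors, switches and base, which we call the *controls*, number $O(M^{2/3})$. For large $n$ and $M$, the workers therefore make up at least a fraction $1-\varepsilon$ of the population.

### E. Almost full cooperation

Call a state *bad* if more than a fraction $\varepsilon$ of the workers defect. Call it *locked* if

- the whole frame cooperates and all monitors defect;
- at least a fraction $1-\zeta/2$ of every batch cooperates;
- $x_W\ge\frac12-\gamma$.

The constants $\kappa,t_1,K_2$ below are positive and independent of $M$.

**Lemma 4.** *For large $M$, starting from a locked state, with probability at least $1/2$ no worker switches before time $t_2=e^{\kappa M}$.*

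*Proof.* Until a frame node or a monitor switches, the workers are held and the reservoir is restless. As long as $x_W\ge\frac12-2\gamma$, the frame is frozen by (F2). By (7), each monitor then has
$$\rho\ge(1-\zeta/2)w_B+(\tfrac12-2\gamma)w_W-o(1)\ge\beta+2\gamma-o(1),$$
so it cannot become a cooperator.

A restless reservoir started with $x_W\ge\frac12-\gamma$ is below $\frac12-2\gamma$ at a given time with probability at most $e^{-2\gamma^2|W|}$. Hence the first switch of a frame node or monitor occurs before time $t$ with probability at most $Nte^{-2\gamma^2|W|}$. Both $N$ and $|W|$ are of order $M$. ∎

**Lemma 5.** *For large $M$, starting from any bad state in $\Omega$, a locked state is reached by time $t_1$ with probability at least $\exp(-K_2M^{2/3}\ln M)$.*

*Proof.* We steer the process by a bounded number of moves of two kinds.

In the first kind, we prescribe a sequence of $f=O(M^{2/3})$ allowed switches of controls, which may depend on the current state. With probability at least $\frac12(2N)^{-f}$, the next $f$ rings in the network are the prescribed ones and occur within one unit of time.

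In the second kind, we *wait* for a time independent of $M$, during which no control rings. This has probability $\exp(-O(M^{2/3}))$ and does not affect the other clocks.

It therefore suffices to describe a steered process that ends in a locked state with probability $1-o(1)$. Each statement about fractions below holds with that probability, by Hoeffding's inequality. The state remains in $\Omega$ throughout.

*Step 1: free the switches.* Apply sparseness to the cooperators among the switches and the base. If there are any, one of them has $\rho\le\beta+o(1)<\alpha$, and we make it defect. Repeat until all of them defect. From now on we can set the switches at will.

Close all relays, drain the probes and the ballast, and leave the switches of the reservoir defecting. Wait until $x_Z\le\gamma$. The ballast is kept draining in all later steps.

*Step 2: relax the reservoir.* We first arrange that cooperating monitors make up at most a fraction $\beta$ of the neighbors of a reservoir node. For $\beta>1/2$ this is automatic by (9), since $n$ is large.

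For $\beta\le1/2$, suppose it fails, and apply sparseness to the cooperators among the monitors and $W$. The node it provides cannot lie in $W$, so it is a monitor. Thus cooperators in $W$ make up at most a fraction $\beta$ of the neighbors of one monitor, and hence of every monitor. By (8), all monitors have $\rho\le\beta+\eta+\gamma+o(1)<\alpha$, and we make them all defect.

Reservoir nodes now have $\rho\le\beta+\zeta<\alpha$, so all their down rings act. Wait until $x_W\le\frac12+\gamma$.

*Step 3: open the lock.* During Steps 1 and 2, no neighbor of a worker has become a cooperator. So if a worker has become a cooperator, all its later down rings have acted, and it still cooperates only if its latest ring was an up ring. Consequently, at least a fraction $\varepsilon/3=4\zeta$ of the workers still defect.

It follows that in at least a fraction $2\zeta$ of the batches, at least a fraction $2\zeta$ of the workers defect. By (7), the monitors of these batches have
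$$\rho\le(1-2\zeta)w_B+\tfrac12w_W+\gamma+o(1)=\beta-7\gamma+o(1).$$
They are restless, and by (8) there are at least $N_a+1$ of them.

Turn these monitors and the switches of the reservoir into cooperators, adding one cooperating neighbor to every reservoir node at a time. Stop as soon as cooperating monitors and switches make up more than a fraction $\beta$ of its neighbors. This point is reached by (9).

Reservoir nodes now have $\beta<\rho\le\beta+2\eta$, whatever the anchors do. They are therefore draining. Wait until $x_W\le\gamma$.

*Step 4: run the schedule.* By (F1), we can now set the holders at will. Apply the schedule of Lemma 3 to all copies simultaneously. Given the course of the controls, the copies evolve independently. Afterwards, at least a fraction $1-\zeta/2$ of every batch cooperates. Make the whole frame cooperate.

*Step 5: close the lock.* By (7), every monitor has
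$$\rho\le w_B+\gamma+o(1)\le\beta+\zeta+\gamma+o(1)<\alpha .$$
Make all monitors defect. The reservoir is now restless, and we wait until $x_W\ge\frac12-\gamma$. The resulting state is locked. ∎

*Proof of Theorem 1(a).* Run the rational dynamics from the law $\mu_0$. For integers $0\le i<\lfloor t_2/t_1\rfloor$, let $E_i$ be the event that the state is bad at time $it_1$ and is never bad during $[(i+1)t_1,\ it_1+t_2]$.

These events are disjoint. By Lemmas 4 and 5,
$$\Pr(E_i)\ge\tfrac12\,\mu_0(\text{bad})\,e^{-K_2M^{2/3}\ln M}.$$
Therefore
$$\mu_0(\text{bad})\le\frac{2e^{K_2M^{2/3}\ln M}}{\lfloor e^{\kappa M}/t_1\rfloor}\longrightarrow0 .$$
For large $M$, we obtain $p(G,0)\ge(1-\varepsilon)^2-o(1)>1-2\varepsilon$. By Lemma 2, the same strict inequality holds for all sufficiently small $\theta>0$. Since $\varepsilon$ is arbitrary and we may take $n\ge k_0$, the proof is complete. ∎

## IV. Irrational agents

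The tests in our construction distinguish neighborhoods that differ by a single cooperator. A fixed temperature blurs this distinction when degrees are large. The next result shows that no other design avoids this loss.

**Theorem 2.** *Let $T>R>m>P>S$ and $\theta>0$. There is $\kappa>0$, independent of the network, such that every network of minimum degree $k$ satisfies*
$$p(G,\theta)\le\tfrac12+2k^{-\kappa}.$$

*Proof.* Let $\Gamma$ be a Lipschitz constant for both $f_C$ and $f_D$. Attach a uniform mark to each ring, and let the ring act when its mark is below the switching probability.

Start from $\mu_\theta$ and fix a node $v$. Run a second process with the same initial state, rings and marks, except that $v$ never switches. Let $e(t)$ be the largest probability, over $w\ne v$, that the two processes disagree at $w$ at time $t$. Then
$$e(t)\le\Gamma\int_0^t\big(e(u)+k^{-1}\big)\,du,$$
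so $e(t)\le(e^{\Gamma t}-1)/k$.

Let $\tilde c$ start at $c_v(0)$ and use the rings and marks of $v$, but respond to the neighborhood of $v$ in the second process. Then
$$\Pr\big(\tilde c(t)\ne c_v(t)\big)\le\Gamma\int_0^te(u)\,du\le e^{\Gamma t}/k .$$

The second process is independent of the rings and marks of $v$. Conditionally on it, $x(t)=\Pr(\tilde c(t)=1)$ satisfies, by (1),
$$\dot x=(1-x)f_D-xf_C\le(1-2x)f_C .$$
Hence $x(t)\le\frac12+e^{-2f_C(1)t}$. Taking $t=(\ln k)/(2\Gamma)$ gives the claim, with $\kappa=\min\{1/2,\ f_C(1)/\Gamma\}$. ∎

Thus, for $\varepsilon<1/2$, the temperature $\theta_0$ in Theorem 1(a) must tend to zero as the minimum degree grows.

## V. The prisoner's dilemma in the original parameters

The quantity $2\alpha-\beta$ is an affine function of $m$. It equals $2(P-S)/(R-S)$ at $m=P$, and it exceeds one at $m=R$.

If $R+S\le2P$, Theorem 1(b) therefore applies to every $m\in(P,R)$. If $R+S>2P$, there is a critical aspiration
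$$m^*=P+\frac{(T-P)(R+S-2P)}{2(T-P)-(R-S)} .$$
Part (a) applies for $P<m<m^*$, and part (b) for $m^*<m<R$.

For the payoffs simulated in Ref. [1], namely $R=1$, $S=-\frac12$, $T=\frac32$ and $P=0$, we find
$$\alpha=\frac{2m+1}{3},\qquad\beta=\frac{2m}{3},\qquad m^*=\frac12 .$$
When $0<m<\frac12$, suitable networks bring almost everyone to cooperate under asynchronous updates. In comparison, a sparse set in the complete graph has at most $\beta(N-1)+1$ nodes. The same agents in a well-mixed population thus have $p(G,0)<\frac13+\frac1N$. When $\frac12<m<1$, every network satisfies $p(G,0)\le\frac12+Ke^{-(2m-1)^2k/162}$.

For the donation game, $R=b-c$, $S=-c$, $T=b$ and $P=0$, with $0<m<b-c$. The condition of Theorem 1(a) becomes
$$b>2c+m .$$
The cost of cooperation is essential to the effect. If $c=0$, then $f_C=f_D$, the uniform law is reversible for every $\theta>0$, and $p=1/2$ on every network. A positive cost opens the draining interval $(\beta,\alpha)$, which the network uses to erase the outcome of a failed test.

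## VI. Conclusions

The insensitivity of aspiration dynamics to population structure, known under weak selection, fails for nearly rational agents. Identical players who never see another's payoff, and who update one at a time, cooperate almost unanimously on suitable networks when $2\alpha<1+\beta$. By Eq. (6), almost all of them are then satisfied as well. When $2\alpha>1+\beta$, no network of large minimum degree does appreciably better than coexistence.

The mechanism differs from the one familiar in imitation dynamics. For $k\ge3$, self-sustaining clusters have vanishing stationary probability as $\theta\to0$. The cooperators in our networks depend instead on a small reservoir of dissatisfied agents who keep switching.

These networks are large and specially designed, and we do not claim that they reach cooperation quickly. We have not settled the borderline case $2\alpha=1+\beta$, nor how far networks with nodes of small degree can exceed one half above the threshold. It also remains open whether lattices or standard random networks can support a stationary cooperative majority under asynchronous updates.

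## References

[1] M. Aguilar-Janita, N. Khalil, I. Leyva, and I. Sendiña-Nadal, Cooperation, satisfaction, and rationality in social games on complex networks with aspiration-driven players, arXiv:2502.03109 (2025).

[2] M. A. Nowak and R. M. May, Evolutionary games and spatial chaos, Nature **359**, 826 (1992).

[3] H. Ohtsuki, C. Hauert, E. Lieberman, and M. A. Nowak, A simple rule for the evolution of cooperation on graphs and social networks, Nature **441**, 502 (2006).

[4] B. Allen *et al.*, Evolutionary dynamics on any population structure, Nature **544**, 227 (2017).

[5] J. Svoboda and K. Chatterjee, Density amplifiers of cooperation for spatial games, Proc. Natl. Acad. Sci. USA **121** (2024).

[6] C. Gracia-Lázaro *et al.*, Heterogeneous networks do not promote cooperation when humans play a prisoner's dilemma, Proc. Natl. Acad. Sci. USA **109**, 12922 (2012).

[7] G. Cimini and A. Sánchez, How evolutionary dynamics affects network reciprocity in prisoner's dilemma, J. Artif. Soc. Soc. Simul. **18**(2), 22 (2015).

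[8] J. Du, B. Wu, and L. Wang, Aspiration dynamics in structured population acts as if in a well-mixed one, Sci. Rep. **5**, 8014 (2015).

[9] L. Zhou, B. Wu, J. Du, and L. Wang, Aspiration dynamics generate robust predictions in heterogeneous populations, Nat. Commun. **12**, 3250 (2021); arXiv:1810.00387.

[10] L. Zhou, B. Wu, V. V. Vasconcelos, and L. Wang, Simple property of heterogeneous aspiration dynamics: Beyond weak selection, arXiv:1809.01967 (2018).

[11] M. Aguilar-Janita, N. Khalil, I. Leyva, and I. Sendiña-Nadal, Cooperation transitions in social games induced by aspiration-driven players, arXiv:2308.00860 (2023).

[12] R. Karandikar, D. Mookherjee, D. Ray, and F. Vega-Redondo, Evolving aspirations and cooperation, J. Econ. Theory **80**, 292 (1998).

[13] H. Foster, V. Knight, and S. Krapohl, The cooperation ceiling: Extrinsic population dynamics and the intrinsic escape, arXiv:2606.31740 (2026).

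[14] P. O. Boykin, T. Mor, V. Roychowdhury, F. Vatan, and R. Vrijen, Algorithmic cooling and scalable NMR quantum computers, Proc. Natl. Acad. Sci. USA **99**, 3388 (2002).

[15] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. **58**, 13 (1963).

[16] S. Morris, Contagion, Rev. Econ. Stud. **67**, 57 (2000).
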